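\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newcommand{\E}{\mathbb{E}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\var}{\mathrm{Var}}
\newcommand{\cmat}{\C^{d\times d}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}

\begin{document}

\title{From Scalar to Matrix Poincar\'e via Gram Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Garg, Kathuria and Srivastava showed, using the spectral theorem, that a Poincar\'e inequality for a reversible Markov semigroup extends to $d\times d$ matrix-valued functions with no loss in the constant. We derive their theorem from one identity: the difference between the two sides of the matrix inequality is a sum of $d$ Gram matrices, one for each row of the function. The proof needs no spectral theory, no limits, and no splitting into real and imaginary parts. It streamlines an argument of van Handel, published by Huang and Tropp, but rests on the same idea.
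\end{abstract}

\section{Introduction}

A Markov semigroup with stationary measure $\mu$ and Dirichlet form $\EE$ satisfies a Poincar\'e inequality with constant $\alpha$ if
$$\alpha\,\EE(g,g)\ge \var_\mu(g)$$
for scalar functions $g$. Such inequalities have been a standard source of concentration bounds since the work of Gromov and Milman \cite{GM83}. For matrix-valued functions both sides become matrices, and one can ask for the same inequality in the positive semidefinite order $\succeq$ \cite{CHT17}. This \emph{matrix Poincar\'e inequality} leads to concentration in the operator norm, and it was first established for particular families of measures \cite{ABY20,Kat20}.

Two general proofs that the scalar inequality implies the matrix one appeared independently in 2020. Garg, Kathuria and Srivastava \cite{GKS21} used the spectral theorem for unbounded self-adjoint operators. Huang and Tropp \cite[Proposition 2.4]{HT21a}, \cite[Proposition 2.3]{HT21b} gave an elementary argument, which they credit to van Handel and which is the simplest earlier proof we know. It fixes a vector $u$, applies the scalar inequality to the $2d$ functions $\mathrm{Re}(u^*fe_j)$ and $\mathrm{Im}(u^*fe_j)$, and adds the results. In \cite{HT21a} the sum is identified by writing the Dirichlet form as a small-time limit of squared increments of the process.

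In this note we read the scalar inequality as saying that the difference of its two sides is a semi-inner product. The matrix inequality then says that a sum of Gram matrices is positive semidefinite.

We work in the setting of \cite{GKS21}. The space $L^2(\Omega,\mu)$ is complex, with $\langle g,h\rangle=\int\overline g\,h\,d\mu$. An element of $D(\LL)\otimes\cmat$ is a matrix with entries in the domain $D(\LL)$ of the generator $\LL$. The operator $\LL\otimes I$ acts on it entry by entry, and we denote this action by $\LL$ as well. For matrix-valued $f$ and $h$, put
$$\langle f,h\rangle_d:=\int_\Omega f(x)^*h(x)\,d\mu(x)\in\cmat .$$

\begin{theorem}[{\cite[Theorem 1.1]{GKS21}}]\label{thm:main}
Let $\LL:D(\LL)\to L^2(\Omega,\mu)$ be the self-adjoint generator of a reversible Markov process with stationary measure $\mu$, and let $\alpha>0$. Assume that
\begin{equation}\label{eqn:scalar}
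\alpha\langle g,-\LL g\rangle\ge\langle g,g\rangle\qquad\text{for all } g\in D(\LL)\text{ with }\E_\mu g=0 .
\end{equation}
Then, for every $d\ge1$,
\begin{equation}\label{eqn:matrix}
\alpha\langle f,-\LL f\rangle_d\succeq\langle f,f\rangle_d\qquad\text{for all } f\in D(\LL)\otimes\cmat\text{ with }\E_\mu f=0 .
\end{equation}
\end{theorem}

The generator may be unbounded, and the values of $f$ need not be Hermitian.

Our proof uses only the formula for a matrix product and the positivity of Gram matrices, whose one-line verification we include. The latter fact is itself a special case of the theorem, so every proof must yield it. To see this, let $\mu$ be uniform on $n+1$ points, $\LL g=2(\E_\mu g-g)$ and $\alpha=1$. The mean-zero functions form an isometric copy of $\C^n$, on which $-\LL=2I$. If $f$ has first row $(g_1,\dots,g_d)$ and all other rows zero, then \eqref{eqn:matrix} reads $(\langle g_i,g_j\rangle)_{i,j}\succeq0$.

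Compared with \cite{GKS21}, we dispense with the spectral theorem and with the self-adjointness and spectrum of $\LL\otimes I$. The gain over \cite{HT21a,HT21b} is much smaller. We avoid the increment formula and the reduction to real functions, and we work directly on the whole domain of the generator. These savings come from using a complex sesquilinear form, and evaluating our identity on a vector gives back van Handel's sum in that language. The proof is thus a leaner arrangement of his, and we do not claim a simplification of its underlying idea.

Section \ref{sec:row} treats a function with a single row. Inequalities of this shape were proved for normal and gamma variables by Olkin and Shepp \cite{OS05}, and the device we use, applying the scalar inequality to a linear combination, appears in the work of Afendras and Papadatos \cite{AP11}. Section \ref{sec:proof} adds up the rows.

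\section{Single Row Case}\label{sec:row}

On the vector space $V=\{g\in D(\LL):\E_\mu g=0\}$, consider the Hermitian form
$$Q(g,h):=\alpha\langle g,-\LL h\rangle-\langle g,h\rangle .$$
Hypothesis \eqref{eqn:scalar} says that $Q(g,g)\ge0$. Hence the Gram matrix $G(r):=\big(Q(r_i,r_j)\big)_{i,j\le d}$ of any row $r=(r_1,\dots,r_d)\in V^d$ is positive semidefinite: for $v\in\C^d$, the scalar function $rv=\sum_j r_jv_j$ lies in $V$, and
\begin{equation}\label{eqn:gram}
v^*G(r)\,v=Q(rv,rv)\ge0 .
\end{equation}

\section{Proof of Theorem \ref{thm:main}}\label{sec:proof}

A function $f$ as in \eqref{eqn:matrix} has all its entries in $V$. The theorem therefore follows from the identity below, since each term on its right side is positive semidefinite by \eqref{eqn:gram}.

\begin{proposition}
If $f$ is a $d\times d$ matrix with entries in $V$ and rows $f_1,\dots,f_d$, then
$$\alpha\langle f,-\LL f\rangle_d-\langle f,f\rangle_d=G(f_1)+\dots+G(f_d).$$
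\end{proposition}

\begin{proof}
Since $(f^*h)_{ij}=\sum_k\overline{f_{ki}}\,h_{kj}$, both sides have $(i,j)$ entry $\sum_k Q(f_{ki},f_{kj})$.
\end{proof}

\end{document}
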